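# Exact Finite-Domain Verification of Doubly-Unbounded Agreement-Based Systems with Bounded Circulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed agreement-based (DAB) system is *doubly-unbounded* if neither its number of processes nor its data domain is bounded. Wagner, Jaber and Samanta (arXiv, May 2022) state that a suitable *bounded region* allows the data domain to be replaced by a small finite one. We give a two-variable counterexample. We also show that parameterized safety is undecidable under their hypothesis, even if broadcasts never block.

We then prove a replacement, for processes that only copy data and compare it for equality. A value is *in circulation* between its first and last transmission. For any bound on circulation, we construct a finite-state process that has, for every system size, exactly the traces of the runs respecting the bound. This reduction gives the right verdict whenever shrinking the domain does, and also for systems that have no domain cutoff. Among hypotheses on the sequence of transmitted values, bounded circulation is necessary and sufficient for such a reduction to exist for all processes. For systems with monotone coordination in which a canonical region holds boundedly many values, we compute the bound and decide parameterized safety.

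## 1 Introduction

Treating consensus and leader election as primitives makes many distributed services amenable to parameterized model checking. The language Mercury and the tool QuickSilver [11] realize this idea for finite-state processes. Services also handle requests, keys and decisions from unbounded domains, so one needs a reduction that removes the unbounded data, uniformly in the number $n$ of processes.

Wagner, Jaber and Samanta [15] propose such a reduction. Suppose that a suitable region of the program holds at most $\rho$ values across the whole system, and that each process holds at most $\lambda$ others. Their Theorem 1 asserts that safety can then be checked over a domain of size $\rho+\lambda$. We call a bound of this kind, which leaves the program unchanged, a *plain cutoff*.

That theorem cannot be strengthened as it stands, because it is false (Proposition 1). In this paper we replace it by a reduction that subsumes every correct plain cutoff and applies to more systems. As in [15], data are only copied and compared for (dis)equality. Our approach has three ingredients.

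***Circulation.*** We count only values that have been transmitted and will be transmitted again. The system may hold any number of values before their first transmission or after their last, and processes may test these values.

***Recycled Names.*** In [15], component-wise permutations are a proof device. We make them transitions of the reduced system. Two kinds of auxiliary broadcast give a value a common name and later withdraw it.

***Checked Bounds.*** A canonical region, computed from the program text, accounts for circulation. For monotone systems, the reduced system itself can decide whether this region obeys a proposed bound.

Our contributions are the following.

1. **Exact Domain Reduction (Sec. 4).** We characterize the finite and infinite traces of the reduced system, for every process and every $n$ (Theorem 1). No weaker hypothesis on the transmitted values supports a trace-preserving finite-state reduction for all processes (Theorem 2).
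2. **Bounded Regions (Sec. 5).** If the canonical region has bounds $\rho$ and $\lambda$, counting payloads in flight, then $\rho+\lambda$ recycled names preserve all trace properties, including liveness (Theorem 3).
3. **Decidability (Sec. 6).** For monotone systems whose canonical region is bounded uniformly in $n$, the bound is computable and parameterized safety is decidable (Theorem 4). Under the hypothesis of [15], it is undecidable (Theorem 5).

## 2 Illustrative Overview

### 2.1 Motivation: A De-duplicating Log

***Log.*** Each process of $\mathrm{Log}_N$ obtains a request $x$ from the environment. In each round, one process claims the log and posts its request. Processes holding the same request then drop out. The variables are $x$ and $y$, the initial location is `Start`, and $0\le j<N$.

```
Start     on request[a] from environment:  x := a; goto Ready_0
Ready_j   broadcast claim:                 goto Speak
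          on claim:                        goto Listen_j
Speak     broadcast post[x]:               goto Done
Listen_j  on post[a]:                      y := a; goto Check_j
Check_j   if x != y goto Ready_{j+1} else goto Done

Receiving a broadcast in any case not listed leads to Done.
Safety property: no process reaches Ready_N.
```

***Prior Work: Bounded Regions.*** In [15], a region is a set of pairs of a local state and a variable. It has bounds $\rho,\lambda$ if, in every reachable state, it holds at most $\rho$ distinct values and each process holds at most $\lambda$ other values. A bounded region is *encompassing* if it includes:

- the initial states;
- the destinations of consensus actions;
- the sources of broadcasts with payloads;
- the pairs read by the specification.

These conditions are meant to ensure that processes name received values consistently. Theorem 1 of [15] claims the plain cutoff $\rho+\lambda$ for every encompassing region.

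**Proposition 1.** *For $N\ge1$, $\mathrm{Log}_N$ has an encompassing region with $\rho=1$ and $\lambda=2$ for all $n$. It is unsafe if and only if there are at least $N+1$ processes and at least $N+1$ data values.*

*Proof.* Let the region consist of both variables at `Start`, $x$ at `Speak`, and $y$ at every `Check_j`. It contains the initial states, the source of `post`, and the variable receiving `post`. There is no consensus, and the specification reads no data. The environment's input lies outside the region, as it does in the Consortium example of [15].

`Start` is occupied only before the first broadcast, and its variables hold the default value. `Speak` is occupied only if the latest broadcast was a `claim`, and only by its sender. `Check_j` is occupied only if the latest broadcast was a `post`, whose payload is then in $y$. Hence $\rho=1$. There are two variables, so $\lambda=2$ is a valid bound.

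If a process is at `Ready_j`, the broadcasts so far are exactly $(\texttt{claim}\ \texttt{post})^j$, and its $x$ differs from all $j$ posted values. Every poster sent its claim from such a location, and no broadcast separates that claim from its post. So the posted values are pairwise distinct. Reaching `Ready_N` therefore takes $N+1$ values and $N+1$ processes. Conversely, it suffices to give $N+1$ processes distinct requests and let $N$ of them post in turn. ∎

Thus $\mathrm{Log}_3$ is unsafe with four processes, although it is safe for every $n$ over the three values prescribed by [15]. The step that fails there is the backward simulation lemma. Read backward, a `claim` takes a value out of the region. The value must keep its name, which need not be the least available one, as the simulation relation demands.

### 2.2 Contributions

***Domain Reduction.*** The log needs many values, but only one needs a common name at any time. Before a post, our reduced system *opens* the name 1. The speaker renames its request to 1. Each listener renames its request to 1 or 2, thereby guessing whether it is a duplicate. After the post, the name is *closed* and can be reused.

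***Exactness.*** Unrestricted renaming would create false behaviors: two holders of one value could later disagree on whether it equals a new payload. We therefore mark a value as *retired* when its name is closed. A retired value can be copied and tested, but cannot receive a common name again. This rule is enough to exclude all false traces.

## 3 Problem Definition

### 3.1 Systems

Our model retains only what matters about data in Mercury. Write $[n]=\{1,\dots,n\}$.

***Processes.*** A process $P$ has finitely many locations, events and handlers. Each location $\ell$ has a set $V_\ell$ of at most $k$ data variables, and the initial location has none. Each event is *private* or *shared*, and has payload parameters $p_1,\dots,p_j$ with $j\le m$. We take $m\geq1$.

A handler $(\ell,e,g,u,\ell')$ leads from $\ell$ to $\ell'$ on event $e$. Its *terms* are the variables in $V_\ell$ and the parameters of $e$. The guard $g$ is a conjunction of equalities and disequalities between terms. The update $u$ assigns a term to every variable in $V_{\ell'}$.

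***Semantics.*** A state gives each $i\in[n]$ a location $\ell_i$ and a valuation $\nu_i$ of $V_{\ell_i}$. A *move* consists of an event, a nonempty set of participants, and a handler for that event for each participant. A private event has one participant. A *coordination rule* says which moves are permitted. It may depend arbitrarily on $n$ and the current locations, but not on data.

A *step* consists of a permitted move and one tuple of payload values. Every participant must be at the source of its handler and satisfy the guard. Participants then apply their updates, and the other processes are unchanged.

A *run* is a finite or infinite sequence of steps from the initial state $q_0$, where step $t$ leads from $q_{t-1}$ to $q_t$. Its *trace* is its sequence of moves. We write $\mathcal M_\infty(n)$ for the system over a countably infinite domain, $\mathcal M_d(n)$ for the system over $[d]$, and $\mathrm{Tr}$ for the set of traces.

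***Mercury.*** Sending $x$ is the guard $p_1=x$, and receiving is an update from $p_1$. Broadcast and rendezvous between processes are shared events. A rendezvous with the environment is private. Consensus is a shared event in which each decided value is tied by an equality to a proposer's variable. Partition has no data payload. An initial shared event can distribute the default value. Boolean guards are split into disjuncts, and the remaining local state is part of the location.

### 3.2 The Parameterized Verification Problem

A specification $\Phi$ gives a set of allowed traces for each $n$. The problem is to decide
$$\forall n.\ \mathcal M_\infty(n)\models\Phi .$$
Traces determine locations, so this covers all linear-time properties of locations and moves.

A safety condition on data is expressed by an event `err` that must never occur. For agreement, two processes tie $p_1$ and $p_2$ to their decisions and require $p_1\ne p_2$. Such events are part of $P$.

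## 4 Exact Domain Reduction

A value is *transmitted* at step $t$ if that step has a shared event and the value occurs in its payload. For a given run, define:

- $C_t$, the values *in circulation*: those transmitted at some step $\le t$ and at some step $\ge t$;
- $B_t$: the values transmitted at some step $\le t$ and at some step $>t$;
- $H_{t,i}$: the values held by process $i$ in $q_{t-1}$, together with the payload of step $t$ if $i$ participates.

Note that $C_t$ consists of $B_{t-1}$ and the values transmitted at step $t$. The run is *$(\rho,d)$-narrow* if
$$|C_t|\le\rho\quad\text{and}\quad|C_t\cup H_{t,i}|\le d\qquad\text{for all }t,i.$$
For $d\ge\rho+k+m$, the second condition follows from the first.

**Theorem 1.** *For every process $P$ and all $1\le\rho\le d$, one can construct a finite-state process $P^{\rho,d}$, with data domain $[d]$ and $2d$ auxiliary payload-free broadcasts, that has the following property. For every $n$, the traces of its system $\mathcal M^{\rho,d}(n)$, with auxiliary moves erased, are exactly the traces of the $(\rho,d)$-narrow runs of $\mathcal M_\infty(n)$.*

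From now on, auxiliary moves are always erased from traces.

### 4.1 Recycled Names

We call the elements of $[d]$ *names*. A local state of $P^{\rho,d}$ is a tuple $(\ell,\nu,S,R)$, where:

- $\nu:V_\ell\to[d]$ is a valuation;
- $S\subseteq[d]$ is a set of at most $\rho$ *open* names;
- $R\subseteq\operatorname{ran}\nu\setminus S$ is a set of *retired* names.

Initially $S=R=\emptyset$. There are three kinds of steps.

1. **Ordinary steps.** These are the steps of $P$ over $[d]$, except that the payload of a shared event must consist of open names. After its update, a process removes from $R$ the names it no longer holds.
2. **Broadcast $\mathsf{open}_c$**, enabled if $c\notin S$ and $|S|<\rho$. Every process, including the sender, chooses its own $b\in[d]\setminus(S\cup R)$. It applies the transposition $(b\ c)$ to $\nu$ and $R$, and adds $c$ to $S$. The choice $b=c$ is allowed when $c\notin R$.
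3. **Broadcast $\mathsf{close}_c$**, enabled if $c\in S$. Every process removes $c$ from $S$, and adds it to $R$ if it holds $c$.

These steps preserve the constraints on local states, and all processes always have the same $S$.

### 4.2 Correctness of the Reduction

**Lemma 1.** *The trace of every $(\rho,d)$-narrow run of $\mathcal M_\infty(n)$ is a trace of $\mathcal M^{\rho,d}(n)$.*

*Proof sketch.* Open a name for each value just before its first transmission, and close it just after the last. Each process names its other values independently. The full proof is in App. A.1.

**Lemma 2.** *Every trace of $\mathcal M^{\rho,d}(n)$ is the trace of a $(\rho,d)$-narrow run of $\mathcal M_\infty(n)$.*

*Proof sketch.* An opening identifies one previously unshared value from each process. A value takes part in at most one opening, so two values of the same process are never identified. The full proof is in App. A.2.

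The two lemmas give Theorem 1. Every run over $d$ values is $(d,d)$-narrow, so the reduction subsumes plain cutoffs.

**Corollary 1.** *For all $P$, $d$ and $n$,*
$$\mathrm{Tr}(\mathcal M_d(n))\subseteq\mathrm{Tr}(\mathcal M^{d,d}(n))\subseteq\mathrm{Tr}(\mathcal M_\infty(n)).$$
*If $\mathcal M_d(n)$ and $\mathcal M_\infty(n)$ agree on a specification, then $\mathcal M^{d,d}(n)$ agrees with both.*

### 4.3 Necessity of Bounded Circulation

The *word* of a finite run is the concatenation of the payloads of its shared events. The *width* of a word is the maximum, over its factorizations $uv$, of the number of values occurring in both $u$ and $v$. This is a variant of the session bound of Bollig et al. [4]. Since payloads have length at most $m$, a set of finite runs has bounded circulation exactly when its words have bounded width.

For a set $K$ of finite words, let $\mathrm{Tr}_K(n)$ be the set of traces of the finite runs of $\mathcal M_\infty(n)$ whose word lies in $K$.

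**Theorem 2.** *For every set $K$ of finite words over the data domain, the following are equivalent.*

*(a) The words in $K$ have bounded width.*

*(b) For every process $P$ there is a finite-state process, with arbitrary coordination and auxiliary events, whose systems $\widehat{\mathcal M}(n)$ satisfy*
$$\mathrm{Tr}_K(n)\subseteq\mathrm{Tr}(\widehat{\mathcal M}(n))\subseteq\mathrm{Tr}(\mathcal M_\infty(n))\qquad\text{for all }n.$$

*Proof.* If the word of a run has width at most $w$, then $|B_t|\le w$ for all $t$. The run is therefore $(w+m,\,w+m+k)$-narrow, and Theorem 1 gives (b).

For the converse we use a fooling set [3]. Let $P$ have a single event, which is shared, has one parameter $p$, and involves all processes. A process lets any number of steps pass and then stores $p$ in $x$. In every later step it uses either a handler *same*, with guard $x=p$, or a handler *different*, with guard $x\ne p$, and keeps $x$. Suppose that the process given by (b) has $s$ local states.

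Let $uv\in K$, and let distinct values $a_1,\dots,a_w$ occur in both $u$ and $v$, where $w\geq1$. Fix $n\ge w$, and consider the $w^{n-w}$ maps $\sigma:[n]\to[w]$ that fix $[w]$ pointwise. For each $\sigma$, take the run with word $uv$ in which process $i$ stores $a_{\sigma(i)}$ at its first occurrence. Split its trace as $\alpha_\sigma\beta_\sigma$ after $|u|$ steps.

Suppose that $\alpha_\sigma\beta_\tau$ is a trace of $\mathcal M_\infty(n)$. In $\alpha_\sigma$, processes $i$ and $\sigma(i)$ store the same payload. At a position of $a_{\sigma(i)}$ in $v$, process $\sigma(i)$ uses *same* in $\beta_\tau$. So process $i$ uses it too, which means that $\tau(i)=\sigma(i)$. Hence $\sigma=\tau$.

For each $\sigma$, choose a run of $\widehat{\mathcal M}(n)$ with trace $\alpha_\sigma\beta_\sigma$. The states reached after $\alpha_\sigma$ are pairwise distinct, since otherwise two of these runs could be spliced. Thus $s^n\ge w^{n-w}$ for all $n\ge w$, and so $w\le s$. ∎

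Theorem 2 concerns hypotheses that must work for all processes. An individual process may have a finite-state reduction for other reasons.

## 5 Determining Bounded Regions

We now identify a region whose boundedness ensures that every trace has a narrow run.

***Flow Graphs.*** The *flow graph* of a sequence of moves has a node $(t,i,x)$ for each variable $x$ of process $i$ after step $t$, and a node for each payload parameter of each step. In step $t$, a term of participant $i$ denotes either a node $(t-1,i,x)$ or a payload node of that step. Step $t$ contributes:

- a *copy edge* from the node of $u(x)$ to $(t,i,x)$, for each participant $i$ with update $u$;
- a copy edge from $(t-1,i,x)$ to $(t,i,x)$, for each non-participant $i$;
- a *test edge* between the two sides of each equality in a participant's guard.

Connectivity ignores the direction of copy edges.

Every run is constant on the components of the flow graph of its trace. Hence the two sides of each disequality lie in different components. Giving distinct values to distinct components therefore yields a run with the same trace. We call it the *generic run* of the trace.

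***The Canonical Region.*** A *control path* is a sequence of handlers of one process in which each handler starts where the previous one ends. Its guards need not be satisfiable. Its flow graph is defined as above. Let $x\in V_\ell$.

- The pair $(\ell,x)$ is *exposed* if, on some control path from the initial location to $\ell$, the final node of $x$ is connected to a payload node of a shared event.
- The pair $(\ell,x)$ is *live* if, on some control path from $\ell$, zero or more copy edges lead from $x$ to one side of an equality.

Sending counts as an equality, whereas a disequality does not make a variable live. The *canonical region* $\Psi^*$ is the set of pairs that are both exposed and live.

Liveness is computed by graph reachability. For exposure, record along a control path the partition of the current variables into components, marking the components that contain a shared payload node. This record ranges over a finite set, and each handler determines its update. So $\Psi^*$ is computable.

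Let $\Pi(q)$ be the set of values held in pairs of $\Psi^*$ in state $q$.

**Lemma 3.** *In a generic run, $B_t\subseteq\Pi(q_t)$ for all $t$.*

*Proof sketch.* Two transmissions of one value are joined by a path in the flow graph. Some process carries this path across time $t$, in a variable that is exposed and live. The full proof is in App. A.3.

***Bounds.*** Let $X_t$ consist of $\Pi(q_{t-1})$ and the values transmitted at step $t$. We say that $\Psi^*$ *has bounds $(\rho,\lambda)$* in $\mathcal M_\infty(n)$ if all runs satisfy
$$|X_t|\le\rho\quad\text{and}\quad|H_{t,i}\setminus X_t|\le\lambda\qquad\text{for all }t,i.$$
Unlike the bounds of [15], these count the payload in flight.

**Theorem 3.** *If $\Psi^*$ has bounds $(\rho,\lambda)$ in $\mathcal M_\infty(n)$, with $\rho\geq1$, then $\mathcal M_\infty(n)$ and $\mathcal M^{\rho,\rho+\lambda}(n)$ have the same finite and infinite traces. Hence they satisfy the same specifications.*

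*Proof.* By Lemma 3, every generic run has $C_t\subseteq X_t$ and is therefore $(\rho,\rho+\lambda)$-narrow. Apply Theorem 1. ∎

Neither parameter of the reduced system can be lowered in general. Consider a process that reads $\lambda$ values in a private event. It then takes part in a shared event with $\rho$ parameters, requiring all $\rho+\lambda$ values to be distinct. Here $\Psi^*$ is empty and has bounds $(\rho,\lambda)$. By Theorem 1, the second step needs $\rho$ open names and $\rho+\lambda$ names in all.

## 6 Solving the Parameterized Verification Problem

For decidability we restrict coordination. A process is *monotone* if each event comes with finitely many finite lists of handlers, and possibly a set of *passive* handlers, subject to two conditions.

1. The permitted moves are those that assign the handlers of one list to distinct processes and, if the event has passive handlers, a passive handler to every other process.
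2. If an event has passive handlers, one of them is enabled in every local state and for every payload.

This covers rendezvous and non-blocking broadcast. It also covers agreement with a fixed number of winners, provided that the other processes can always take part as losers.

**Theorem 4.** *For monotone processes, the following hold.*

*(a) Given $\rho\geq1$ and $d\ge\rho+k$, it is decidable whether `err` occurs in a $(\rho,d)$-narrow run for some $n$.*

*(b) Given $r$, it is decidable whether $|\Pi(q)|\le r$ for all $n$ and all reachable states $q$ of $\mathcal M_\infty(n)$.*

*(c) There is an algorithm that, whenever such an $r$ exists, computes the least one and decides whether `err` occurs in $\mathcal M_\infty(n)$ for some $n$.*

*Proof.* (a) By Theorem 1 we may work with $P^{\rho,d}$. Represent a state by $S$ and the multiset of triples $(\ell,\nu,R)$. Order states by equality of $S$ and multiset inclusion. By Dickson's lemma, this is a well-quasi-order.

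When $|S|<\rho$, we have $|S\cup R|\le\rho-1+k<d$, so no process can block an opening. Additional processes can therefore always receive auxiliary broadcasts, and can idle or use a passive handler in ordinary steps. So steps are monotone with respect to the order.

Let $J\ge1$ bound the lengths of the handler lists. If a state has a step into the upward closure of a state with $h$ processes, so does one of its substates with at most $h+J$ processes. Minimal predecessors can thus be found by enumeration. Likewise, the states enabling `err` form an upward-closed set whose minimal elements have at most $J$ processes.

For a system that is monotone with respect to a decidable well-quasi-order and has computable minimal predecessors, backward reachability computes the finitely many minimal states that can reach a given upward-closed set [2,7]. It remains to check whether one of them has $S=\emptyset$ and contains only initial local states.

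(b) Add a shared event `over` with $r+1$ parameters, required to be pairwise distinct. Its handler lists describe all ways for at most $r+1$ processes to tie every parameter to a variable in $\Psi^*$. The participants move to a new location that has no variables and has passive self-loops.

The extended process is monotone. It has the same $\Psi^*$, because the new equalities involve only pairs that were already live, and the new location has no variables. The event `over` can occur exactly when the bound $r$ fails.

Suppose that the bound fails for some $n$. Take a shortest run to a violating state, say of length $T$. Append `over` and pass to the generic run. By minimality of $T$, its states before time $T$ obey the bound. With $m$ the payload bound of the original process, Lemma 3 shows that, for $t\le T$, the set $B_{t-1}$ and the payload of step $t$ together contain at most $r+m$ values. In the last step, $C_{T+1}$ is just the payload, of size $r+1\le r+m$.

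The run is therefore $(r+m,\,r+m+k)$-narrow. So the bound fails exactly when `over` occurs in such a run, and (a) decides this.

(c) Apply (b) to $r=0,1,\dots$ until it succeeds. By Lemma 3, all generic runs are then $(r+m,\,r+m+k)$-narrow, so (a) gives the answer. ∎

The search in (c) does not terminate if no bound exists. The next result shows that boundedness of $\Psi^*$ cannot be replaced by the hypothesis of [15].

**Theorem 5.** *Parameterized safety is undecidable for monotone processes given with an encompassing region, in the sense of [15], whose bounds are independent of $n$. Hence no algorithm translates all such processes into finite-state monotone processes with the same verdict. In particular, they have no computable plain cutoff.*

The proof is in App. A.4.

## 7 Evaluation

We have not implemented the reduction, nor checked whether the process cutoffs of QuickSilver apply to the reduced systems. The following cases are worked out by hand.

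***Case Studies.*** For our reduction, we keep $y$ only at `Check` and drop $x$ where it is no longer used. Posted values are pairwise distinct, so every run of $\mathrm{Log}_N$ is $(1,2)$-narrow. The same argument applies to two variants.

- In $\mathrm{OpenLog}_N$ there is no `claim`, and processes send and receive `post` directly at `Ready_j`. An encompassing region must then contain $x$ at `Ready_0`, so it has no bound independent of $n$.
- In $\mathrm{FullLog}$ there is no round counter, and posters move to a location `Posted` that ignores broadcasts. The error is that all processes are at `Posted`. This takes $n$ values, so no plain cutoff is correct for all $n$.

We also consider the basic Consortium system of [15]. Its only disequality is in the specification. In a run ending with the first `err`, map one of the two disagreeing values to 1 and all other values to 2. The result is again a run. This is Wolper's argument [17], and it shows that the cutoff used in [15] is valid for this benchmark.

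| System | Cutoff claimed by [15] | Plain domain that suffices | Our $(\rho,d)$ | What our reduction preserves |
|---|---|---|---|---|
| Consortium | 3 | 2 | $(2,2)$ | the safety property |
| $\mathrm{Log}_N$ | 3, wrong for $N\ge3$ | $N+1$ (least) | $(1,2)$ | all traces |
| $\mathrm{OpenLog}_N$ | none uniform in $n$ | $N+1$ (least) | $(1,2)$ | all traces |
| $\mathrm{FullLog}$ | 3, wrong for $n\ge4$ | $n$ (least) | $(1,2)$ | all traces |

## 8 Related Work

***Finitely Many Processes, Unbounded Data.*** Plain cutoffs go back to data independence [17] and scalarsets [10]. Roscoe and Broadfoot [14] recycle finitely many values to imitate an infinite supply of nonces, and history-dependent automata [13] give names a purely local meaning. Our construction draws on both ideas. The circulation measure is due to Bollig et al. [4], who study data words with boundedly many overlapping sessions and encode them by reusing registers. We apply it only to the values transmitted in a network, whose processes together store and test unboundedly many other values.

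***Unboundedly Many Finite-State Processes.*** QuickSilver [11] computes process cutoffs for a class of Mercury systems. Safety of broadcast protocols is decidable [6] by the theory of well-structured systems [2,7]. Theorem 4(a) applies that argument to our reduced process.

***Doubly-Unbounded Systems.*** The closest work is [15], from which we take the problem, regions and component-wise permutations. A later version appeared as [16]. We did not have its full text, so we assert the counterexample only against the May 2022 version. Corollary 1 applies to every correct plain cutoff, whatever its hypotheses, and FullLog has none.

Delzanno, Sangnier and Traverso [5] study how decidability in broadcast networks of register automata depends on the topology and on the numbers of registers and message fields. Guillou, Mascle and Waldburger [8] prove coverability decidable for unreliable broadcasts of single values. Abdulla et al. [1] study communication through shared registers. There, reachability is PSPACE-complete with arbitrary inputs and undecidable with fresh inputs. Theorem 5 uses the linked-list technique found in [1,5], and adds that it fits within an encompassing region. Theorem 1 differs from these results in allowing any data-independent coordination and any number of registers, and in preserving traces at each system size under a bound on circulation.

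Name-bounded $\pi$-calculus processes can be translated into Petri nets [9]. That bound counts all restricted names in use, whereas ours counts only values in circulation.

## A Proofs

### A.1 From Narrow Runs to the Reduced System (Lemma 1)

Fix a $(\rho,d)$-narrow run. Let $Z_t$ be the set of values transmitted at some step $\le t$ and at no later step. We build a reduced run together with injections $f_i$ from finite sets of values to $[d]$. After step $t$ is simulated, with $(\ell_i,\nu_i)$ the state of process $i$ in $q_t$, the following will hold.

1. The domain of $f_i$ is $B_t\cup\operatorname{ran}\nu_i$, and all $f_i$ agree on $B_t$.
2. The reduced state of process $i$ is $(\ell_i,\ f_i\circ\nu_i,\ f_i(B_t),\ R_i)$.
3. $R_i\subseteq f_i(Z_t\cap\operatorname{ran}\nu_i)$.

For $t=0$, take the empty maps. We simulate step $t\geq1$ in three stages. Throughout, the domain of $f_i$ stays within $C_t\cup H_{t,i}$. That set has at most $d$ elements, so $f_i$ can always be extended injectively to any further element of it.

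*Opening.* Treat the values $a\in C_t\setminus B_{t-1}$ one at a time. Let $Y$ consist of $B_{t-1}$ and the values already treated. The maps $f_i$ agree on $Y$, and $S=f_i(Y)$. Since $|Y|<|C_t|\le\rho\le d$, we have $|S|<\rho$ and can choose a name $c\notin S$.

Extend each $f_i$ to $a$ if necessary, and put $b_i=f_i(a)$. Then $b_i\notin S$, because $a\notin Y$. Also $b_i\notin R_i$, because $a$ is transmitted at step $t$ and so $a\notin Z_{t-1}$.

Perform $\mathsf{open}_c$ with the choices $b_i$, and replace $f_i$ by $(b_i\ c)\circ f_i$. The transposition fixes the previously open names, so the maps now agree on $Y\cup\{a\}$. It is also applied to the reduced valuation and to $R_i$, so their relation to $f_i$ is preserved.

*The step.* Now $S=f_i(C_t)$ and the maps agree on $C_t$. If the event is shared, its payload lies in $C_t$, so all participants translate it to the same tuple of open names. If the event is private, extend the participant's map to the payload and translate it.

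Perform the given move with the translated payload. It is permitted because the locations agree. Guards hold by injectivity, and updates commute with $f_i$. Removing from $R_i$ the names no longer held gives $R_i\subseteq f_i(Z_{t-1}\cap\operatorname{ran}\nu_i)$ for the new valuation $\nu_i$.

*Closing.* Close the common name of each $a\in C_t\setminus B_t$. These values lie in $Z_t$, and $Z_{t-1}\subseteq Z_t$, so condition 3 holds. Restricting $f_i$ to $B_t\cup\operatorname{ran}\nu_i$ gives conditions 1 and 2.

Each step is simulated by finitely many steps, so the construction also applies to infinite runs. ∎

### A.2 From the Reduced System to Narrow Runs (Lemma 2)

Fix a run of $\mathcal M^{\rho,d}(n)$. We use *tokens*, each of which is either *public* or *owned* by one process. Along the run we maintain injections $g_i$ from $[d]$ to tokens such that:

- for $c\in S$, the token $g_i(c)$ is the public token created by the latest $\mathsf{open}_c$;
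- for $c\in R_i$, the token $g_i(c)$ is public;
- for every other $c$, the token $g_i(c)$ is owned by $i$.

Initially, all $g_i(c)$ are distinct owned tokens. The maps change in two situations.

1. At $\mathsf{open}_c$ with choices $b_i$, create a public token $o$. For each $i$, say that the owned token $g_i(b_i)$ is *promoted* to $o$. Replace $g_i$ by $g_i\circ(b_i\ c)$, and then overwrite its value at $c$ with $o$.
2. When a name leaves $S\cup R_i$ at a closing or at the end of an ordinary step, give it a new token owned by $i$. Process $i$ does not hold this name afterwards.

These changes preserve the three conditions. A promoted token is removed and never returns, so it is promoted only once. Define $\mathrm{val}(z)=o$ if $z$ is promoted to $o$ at some point of the whole run, and $\mathrm{val}(z)=z$ otherwise. There are countably many tokens, so we may regard them as data values. Put $F_i=\mathrm{val}\circ g_i$.

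*Each $F_i$ is injective at all times.* Suppose that two distinct tokens in the range of $g_i$ have the same value. Then either both are promoted to the same $o$, or one is $o$ and the other is promoted to $o$. The first case is impossible because only one token of $i$ is promoted to $o$. The second is impossible because that token was removed when $o$ was created.

*The concrete run.* Interpret a reduced valuation $\nu_i$ as $F_i\circ\nu_i$. An opening replaces $\nu_i$ by $(b_i\ c)\circ\nu_i$ and $F_i$ by $F_i\circ(b_i\ c)$, so the interpretation is unchanged. Changes of the second kind affect only names that are not held. Thus auxiliary steps leave the concrete state unchanged.

In an ordinary step, interpret the payload through a participant's $F_i$ at the start of the step. This is unambiguous: a private event has one participant, and a shared payload lies in $S$, where all $F_i$ agree. Guards are preserved by injectivity, and updates commute with $F_i$. We obtain a run of $\mathcal M_\infty(n)$ with the same trace.

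*Narrowness.* Every transmitted value is a public token. It is transmitted only between its creation by some $\mathsf{open}_c$ and the next $\mathsf{close}_c$, if there is one. Hence $C_t\subseteq F_i(S)$ at ordinary step $t$. Also $H_{t,i}\subseteq F_i([d])$. So $|C_t|\le\rho$ and $|C_t\cup H_{t,i}|\le d$. ∎

### A.3 The Canonical Region (Lemma 3)

Call a payload node of a shared event a *shared node*, and let $a\in B_t$. The run is generic, so a simple path in the component of $a$ joins a shared node of a step $\le t$ to a shared node of a step $>t$. Passing to a subpath between consecutive shared nodes, we may assume that no interior node is shared.

Edges contributed by different processes meet only at shared nodes. So all edges of the path belong to one process $i$.

The first edge belongs to a step $\le t$, and the last to a step $>t$. Edges of these two kinds meet only at variable nodes of time $t$. Let $(t,i,x)$ be the node at which the path first takes an edge of a step $>t$, and let $\ell$ be the location of $i$ in $q_t$.

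The part of the path before this node shows that $(\ell,x)$ is exposed. The witnessing control path consists of the handlers executed by $i$ up to step $t$, with the copy edges of its idle steps contracted.

From $(t,i,x)$, the path takes a test edge or follows a copy edge forward. After following a copy edge forward, it cannot follow one backward, because a variable node has exactly one incoming copy edge and the path is simple. Copy edges never enter payload nodes, so the path must eventually take a test edge. Until then it follows only forward copy edges. Hence $(\ell,x)$ is live.

The node $(t,i,x)$ has value $a$, so $a\in\Pi(q_t)$. ∎

### A.4 Undecidability for Encompassing Regions (Theorem 5)

We reduce from the halting problem for two-counter machines started with zero counters, which is undecidable [12].

A payload-free broadcast from the start location makes its sender the *controller* and all other processes *idle*. The controller stores the current instruction. It has variables $b,\mathit{top}_1,\mathit{top}_2$, which start with the default value, and a variable $v$. An idle process can become a *$j$-cell*, which stores a pair $(\mathit{id},\mathit{next})$. The operations on counter $j$ are as follows.

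- *Increment.* The controller reads $v$ from the environment, requires $v\ne b$, and broadcasts $v$. Every $j$-cell with $\mathit{id}=v$ moves to a sink. Two rendezvous then turn an idle process into a $j$-cell storing $(v,\mathit{top}_j)$. Finally $\mathit{top}_j:=v$.
- *Zero test.* The controller tests $\mathit{top}_j=b$.
- *Decrement*, after a failed zero test. A $j$-cell sends its $\mathit{id}$ by rendezvous. The controller stops forever unless this value equals $\mathit{top}_j$. The same cell then sends $\mathit{next}$, which becomes $\mathit{top}_j$, and moves to the sink.

Between two paired rendezvous, the partner waits in a location that no other process occupies. Broadcasts are ignored in all cases not described, so the process is monotone. If guards may not mention payloads, a process stores the payload and tests it in a second, payload-free event.

*Correctness.* The following holds between instructions. If counter $j$ has value $h$, there are values $v_0=b$ and $v_1,\dots,v_h\ne b$ with $\mathit{top}_j=v_h$. The $j$-cells correspond to distinct indices $s\in[h]$, and the cell with index $s$ stores $(v_s,v_{s-1})$, where $v_s\notin\{v_{s+1},\dots,v_h\}$.

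An increment preserves this invariant, because its broadcast removes the cells that would violate the last condition. In a decrement, only the cell with index $h$ can have $\mathit{id}=v_h$, so the invariant is preserved again. The zero test is correct because $v_h=b$ exactly when $h=0$.

Every run therefore simulates a prefix of the machine's computation. Conversely, with one idle process per increment and a new input each time, any finite prefix can be simulated. So the controller reaches the halting instruction for some $n$ exactly when the machine halts. We take reaching that instruction as the error.

*The region.* Take all variables at the start location and at the controller's locations. The start location holds only the default value, and there is at most one controller. So the region has bounds independent of $n$. Only the controller broadcasts payloads, there is no consensus, and the specification reads no data. Hence the region is encompassing.

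Finally, parameterized safety of finite-state monotone processes is decidable, by the argument for Theorem 4(a). A computable translation that preserved the verdict would therefore decide the halting problem. ∎
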